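# A solution or a local infeasibility point of a randomly perturbed nonlinear system: polynomial time far from the square case, subexponential time in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for a system of nonlinear equations should end at a solution or at a local minimizer of the residual. We bound the cost of reaching one of these two outcomes after a small Gaussian affine perturbation of the system. There are $m$ equations in $n$ unknowns, and we assume only Lipschitz second derivatives and a bounded level set. With high probability, a randomized algorithm returns a point from which Newton's method converges quadratically, either to a regular solution of the perturbed system or to a nondegenerate local minimizer with nonzero residual. Its cost in the real-number model is $N^{O(1+\min\{r^{2/3},\,r/(d+1)\})}$. Here $r=\min\{m,n\}$, $d=|m-n|$, and $N$ bounds the dimensions, the derivatives, the inverse noise level and the inverse failure probability. The cost is polynomial in $N$ when $|m-n|$ is at least a fixed fraction of $n$, and it is $\exp(O(n^{2/3}\log N))$ for square systems. It is also polynomial whenever all but a fixed number of the gradients are uniformly independent.

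*Keywords:* System of nonlinear equations; Local infeasibility; Smoothed analysis; Newton's method; Complexity

## 1. Introduction

We consider the system of nonlinear equations

$$c_i(x)=0,\qquad i=1,\dots,m, \tag{1.1}$$

where $c=(c_1,\dots,c_m):\mathbb R^n\to\mathbb R^m$ is smooth.

Three local approaches to (1.1) are in use. The first applies Newton's method with a line search. It can converge to a singular point which is neither a solution nor stationary for the residual [1,2].

The second approach is to solve

$$\text{minimize}\quad \tfrac12\|c(x)\|^2 \tag{1.2}$$

by a regularized method. Polynomial bounds are known for making the residual or its gradient small [3,4]. A small residual does not show that a solution is near, and a small gradient does not show that a local minimizer is near.

The third approach is due to Nie [5], and was combined with a filter by Nie, Lai, Zhu and Zhang [6]. The equations are divided into sets $S_1$ and $S_2$, which may change during the run, and one solves

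$$\text{minimize}\quad \sum_{i\in S_1}c_i^2(x)\qquad\text{subject to}\quad c_j(x)=0,\quad j\in S_2. \tag{1.3}$$

The goal in [6] is to end at a solution or at a *local infeasibility point*, that is, a local minimizer of (1.3) which does not solve (1.1). The analysis there is asymptotic and assumes that the constraint gradients are independent. Its stopping tests check only a small residual or first-order conditions.

We ask what it costs to reach this goal exactly. We take $S_2=\emptyset$ in the notion of local infeasibility, so that it does not depend on a partition.

**Definition 1.** A solution of (1.1) is *regular* if the Jacobian there has rank $m$. A *nondegenerate local infeasibility point* is a stationary point of (1.2) with nonzero residual and positive definite Hessian.

A given system need have neither. Moreover, exact local optimization is hard in the worst case, even for quadratic programs [7,8]. We therefore use smoothed analysis [9]. The system given to the algorithm is

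$$F_Z(x)=c(x)+Z\hat x=0,\qquad \hat x=\binom{x}{1}, \tag{1.4}$$

where $Z\in\mathbb R^{m\times(n+1)}$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma\le1$. The algorithm evaluates $F_Z$ and its first two derivatives. It does not know $c$ or $Z$ separately, and its answer must hold for (1.4) itself.

Suppose that $c$ has bounded and Lipschitz derivatives up to order two, with bound $L$, and a bounded level set (Assumption 1 below). Put $r=\min\{m,n\}$ and $d=|m-n|$. Let $N$ be a large enough bound on $m,n,L,1/\sigma$ and $1/p$. Our main result, Theorem 3, gives an algorithm of cost

$$N^{O\left(1+\min\{r^{2/3},\ r/(d+1)\}\right)}. \tag{1.5}$$

Except with probability $p+\mathbb P(\|Z\|>1/100)$, it returns a point from which Newton's method converges quadratically to a regular solution or to a nondegenerate local infeasibility point of (1.4). No rank condition is assumed. The bound is polynomial when, for instance, $m\le0.99n$. Theorem 2 shows that square systems also have polynomial cost under a uniform version of the rank assumption of [6], when the size of $S_1$ is fixed.

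Random perturbations have long been used to make zeros regular [10]. Quantitative forms of Sard's theorem, however, lose factors exponential in the dimension [11]. Example 1 shows that such a loss is unavoidable if all solutions are to be controlled.

The closest algorithmic result we know is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [12], who find fixed points of smooth randomly perturbed maps in time $e^{O(n)}$. They do not allow local infeasibility as an outcome. Without that outcome, exponential cost is necessary in our setting too (Example 2). Polynomial bounds are known for perturbed complex polynomial systems [13], for purely random real polynomial systems with a surplus of unknowns [14], and for perturbed quadratic problems arising from semidefinite programs [15,16]. Smoothed bounds for convex and gradient-dominated minimization are given in [17]. We know of no earlier subexponential bound for the alternative of Definition 1 on general smooth systems.

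The main difficulty is to turn a small residual into an exact solution. A descent method sees the perturbation, so it may move to just those points where the perturbed Jacobian is nearly singular. We show that a nearly singular point found for one system yields points of higher rank for a whole segment of neighbouring systems. A recurrence argument then shows that the given system probably lies on such a segment issuing from one of its own neighbours. As in (1.3), the regular equations are treated as constraints, and their number is raised by one at a time.

Several ingredients have familiar sources. The recurrence argument is the one behind Kac's lemma [18]. Perturbing a system while keeping a prescribed zero is an idea used by Beltrán and Pardo [19]. Lemma 2 is a local analogue of isolation arguments such as [20], and Lemma 3 is a net argument of the kind used in [15,16].

Section 2 states the algorithm. Section 3 proves its properties. Section 4 contains remarks and examples.

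## 2. A rank-raising algorithm for the system of nonlinear equations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, continued by zeros, and $s_0=\infty$. Put

$$J_Z=DF_Z,\qquad h_Z=\tfrac12\|F_Z\|^2 .$$

Since $F_{Z+W}(x)=F_Z(x)+W\hat x$, the algorithm can work with any neighbouring system $Z+W$ of its choice.

The algorithm is given a starting point $x^0$ and an integer

$$N\ge\max\{1000,\ 10(L+3),\ m,\ n+1,\ 1/\sigma,\ 1/p\}.$$

Each of the following counts as one operation: an evaluation, an arithmetic operation or comparison, a uniform or Gaussian draw, and an eigenvalue or singular value decomposition of order at most $N$. All constants in $O(\cdot)$ are absolute.

A point $x$ with $\|x\|\le1$ is *certified* for $Z$ if, for some $\gamma\in(0,1]$, either

$$s_m(J_Z(x))\ge\gamma,\qquad \|F_Z(x)\|\le\gamma^2/N^4, \tag{2.1}$$

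or

$$\nabla^2h_Z(x)\succeq\gamma I,\qquad \|F_Z(x)\|\ge\gamma,\qquad \|\nabla h_Z(x)\|\le\gamma^2/N^4. \tag{2.2}$$

We call $x$ a *$(j,\mu,\varepsilon)$-point* for $Z$ if

$$\|x\|\le1,\qquad s_j(J_Z(x))\ge\mu,\qquad \|F_Z(x)\|\le\varepsilon .$$

There are two parameters: an integer $\kappa\in\{1,\dots,r\}$ and a number $\mu\le1$ which is a power of $1/N$. For $r-\kappa\le j\le r$ define

$$\mu_j=\mu N^{-20(j-r+\kappa)},\qquad \varepsilon_j=\mu_r^2N^{j-r-6},\qquad \rho=\left(\mu_r\varepsilon_{r-\kappa}/N^{14}\right)^{\kappa+3}. \tag{2.3}$$

Note that $\varepsilon_j\le\mu_j/N^6$ and $\rho\le N^{-56}$.

A point is *terminal* if it is certified, or if $m\le n$ and it is an $(m-1,\rho,\rho^4)$-point. Let $\mathcal A_j(Z)$ be the set of points that are terminal or are $(j,\mu_j,\varepsilon_j)$-points for $Z$. Membership in each of these sets can be tested directly.

The algorithm is built from four procedures. Every call uses fresh randomness.

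**Track$(Z,x_0,\eta)$.** This procedure descends while the system follows a random walk that ends at $Z$. The tolerance $\eta$ is a power of $1/N$. Put

$$\theta=\eta/N,\qquad \Delta=\theta^{80},\qquad \delta=\theta^{113},\qquad T=\theta^{-206}.$$

Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw $\Xi_0,\dots,\Xi_{T-1}$ independently and uniformly from the $2m(n+1)$ matrices $\pm e_ae_b^T$. Set

$$W_0=Z-\delta\sum_{i<\tau}\Xi_i,\qquad W_{i+1}=W_i+\delta\Xi_i,$$

so that $W_\tau=Z$. Given $x_i$, let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\nabla^2h_{W_i}(x_i)$. Let $x_{i+1}$ minimize $h_{W_{i+1}}$ among $x_i$ and those points $x_i\pm\Delta v_l$ that lie in the unit ball. Return $x_0,\dots,x_\tau$.

**Refresh$_j(Z)$.** This procedure uses a procedure $P_j$, defined in Algorithm 1, which returns at most one point. It restarts the descent from a point computed for a neighbouring system.

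Put $t=\varepsilon_j/N^6$. Draw matrices $V_0,\dots,V_{N^4}$ with independent $\mathcal N(0,t^2)$ entries. Run $P_j$ on each $Z_i=Z-V_0+V_i$, and note that $Z_0=Z$. Take the least $i\ge1$, if there is one, for which the output $y$ is a $(j,\mu_j,\varepsilon_j)$-point for $Z_i$, and run Track$(Z,y,\rho^4)$. Return the list consisting of the output of $P_j(Z_0)$ and all points returned by Track.

**Curve$(Z,x)$.** This procedure is used only for $m\le n$. The returned list contains $x$.

If $x$ is an $(m-1,\rho,\rho^4)$-point, consider each $a\in\{1,\dots,m\}$. Let $H$ be $F_Z$ without its $a$th component, and let $A=DH(x)$. If $s_{m-1}(A)\ge\rho/N$, choose a unit vector $v\in\ker A$ and consider the curve

$$z(\tau)=x+\tau v+y(\tau),\qquad y(\tau)\perp\ker A,\qquad H(z(\tau))=0,\qquad 0\le\tau\le\rho/N^3. \tag{2.4}$$

It is constructed by a contraction in Lemma 7. Add $\rho^{-O(1)}$ points to the list so that every point of the curve is within $\rho^8$ of one of them.

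**Line$(Z;P,\mathcal A,q)$.** Here $P$ is a procedure returning a list, $\mathcal A(\cdot)$ is a family of target sets, and $q$ is a power of $1/N$. Put

$$Q=N/q,\qquad M=N^5/q,\qquad \delta=q/N^{10}. \tag{2.5}$$

Draw $Q$ independent directions

$$\xi=e_a\,(g^T,\beta), \tag{2.6}$$

where $a$ is uniform in $\{1,\dots,m\}$, $g$ is uniform on the unit sphere of $\mathbb R^n$, and $\beta$ is uniform in $[-3,3]$, all independently. Each direction changes a single equation. Run $P$ on $Z$, and on $Z-i\delta\xi$ for every drawn $\xi$ and $i=1,\dots,M$. Return a point of $\mathcal A(Z)$ from these lists, if there is one.

**Algorithm 1.** (*A rank-raising algorithm*)

**Step 0.** Choose $\kappa$ and $\mu$, and compute (2.3).

**Step 1.** Let $P_{r-\kappa}(Z)$ be the last point of Track$(Z,x^0,\varepsilon_{r-\kappa})$.

**Step 2.** For $j=r-\kappa,\dots,r-1$, define
$$P_{j+1}(Z)=\mathrm{Line}(Z;\ \mathrm{Refresh}_j,\ \mathcal A_{j+1},\ \mu_j/N^6).$$

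**Step 3.** If $m>n$, return a certified point from Refresh$_r(Z)$, if there is one.

**Step 4.** If $m\le n$, return Line$(Z;P,\mathcal C,\rho/N^6)$. Here $P(W)=\mathrm{Curve}(W,P_r(W))$, and $\mathcal C(W)$ is the set of points certified for $W$.

The algorithm *fails* if it returns no point.

## 3. Convergence and complexity of the algorithm

**Assumption 1.**

(1) On the ball $\|x\|\le2$, the norms of $c$, $Dc$ and $D^2c$, and the Lipschitz constant of $D^2c$, are at most $L$.

(2) $\|x^0\|\le1$, and $\|c(x)\|\ge\|c(x^0)\|+1$ for $1\le\|x\|\le2$.

Assumption 1 holds throughout this section. Part (2) replaces the usual assumption of bounded iterates. The radius and the margin can be changed by scaling.

We call $Z$ *admissible* if $\|Z\|\le1/100$. If $\sigma(\sqrt m+\sqrt{n+1})\le1/200$, the standard bound on Gaussian matrices shows that $Z$ is admissible except with probability $\exp(-1/(80000\sigma^2))$.

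Put $\Lambda=N/10$. For $\|Z\|\le1$ and $\|x\|\le2$ the following bounds hold.

- The norms of $F_Z$, $J_Z$ and $D^2F_Z$ are at most $\Lambda$.
- The norm of $\nabla^2h_Z$ and its Lipschitz constant in $x$ are at most $N^2$.
- Both $\nabla h_Z(x)$ and $\nabla^2h_Z(x)$ are $N$-Lipschitz in $Z$.

We first record that any returned point is a correct answer. This is the classical Newton–Kantorovich argument.

**Theorem 1.** *Let $Z$ be admissible and let $x$ be certified. Under (2.1), the iteration $x\mapsto x-J_Z(x)^+F_Z(x)$ converges to a regular solution of (1.4). Under (2.2), Newton's method for $\nabla h_Z=0$ converges to a nondegenerate local infeasibility point. In both cases the error after $k$ steps is at most $2^{-2^k}$.*

**Proof.** Let $\Phi=F_Z$ or $\Phi=\nabla h_Z$, respectively. Its derivative is $N^2$-Lipschitz. Within distance $\gamma/(2N^2)$ of $x$, the derivative is therefore surjective, with pseudoinverse of norm at most $2/\gamma$.

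In this region a step has length at most $2\|\Phi\|/\gamma$, and it replaces the quantity $2N^2\|\Phi\|/\gamma^2$ by at most its square. Initially this quantity is at most $2/N^2$. Hence the iterates stay within $4\gamma/N^4$ of $x$ and converge at the stated rate to a zero of $\Phi$. In the second case, the Hessian at the limit is at least $(\gamma/2)I$, and the residual is at least $\gamma-4\Lambda\gamma/N^4>0$. □

The next lemma allows us to exchange the given system with a neighbour.

**Lemma 1.** *Let $Y$ be a random object independent of $Z$, and let $D(Y)$ be a matrix. Let $\mathcal E$ be a set of pairs $(Z,Y)$ on which $Z$ is admissible and $\|D(Y)\|_F\le N^{-4}$. Then*

$$\mathbb P\big((Z,Y)\in\mathcal E\big)\le2\,\mathbb P\big((Z+D(Y),Y)\in\mathcal E\big).$$

**Proof.** On $\{\|Z\|\le1\}$, the logarithm of the density $f$ of $Z$ has Lipschitz constant at most $\sqrt m/\sigma^2\le N^3$ in the Frobenius norm. Thus $f(Z)\le2f(Z-D(Y))$ on $\mathcal E$. Integrate this for each fixed $Y$. □

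We now show that Track finds a small residual or a certified point.

**Lemma 2.** *Let $Z$ have independent Gaussian entries with arbitrary means and variance $t^2$. Let $\eta\le\min\{t,1/4\}$, and fix $x_0$ in the unit ball. Outside an event of probability $N^{-4}$ the following holds. If $Z$ is admissible and $\|F_Z(x_0)\|\le\|c(x^0)\|+1/4$, then Track$(Z,x_0,\eta)$ satisfies:*

(a) $\|F_Z(x_i)\|\le\|F_Z(x_0)\|+\eta$ *for all* $i\le\tau$;

(b) *either $\|F_Z(x_\tau)\|\le\eta$, or $x_\tau$ is certified.*

**Proof.** Put $\omega=\delta\sqrt T=\theta^{10}$ and $\lambda=\theta^{35}$. Shifting the mean of $Z$ by $S$ changes its law by at most $\|S\|_F/t$ in total variation, and $\mathbb E\|W_\tau-W_0\|_F\le\omega$. At a cost of $\omega/t\le\theta^9$ in probability, we may therefore assume that $W_0$ is independent of $\tau$ and of the $\Xi_i$, and that $Z=W_\tau$. Continue the iteration up to time $T$. The whole trajectory is now independent of $\tau$.

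By Doob's inequality, outside an event of probability $400\omega^2/\eta^2$,

$$\max_{i\le T}\|W_i-W_0\|_F\le\eta/20. \tag{3.1}$$

If (3.1) holds and $Z$ is admissible, then all $\|W_i\|\le1/10$. We may thus condition on a value of $W_0$ with $\|W_0\|\le1/10$.

Write $F_i=F_{W_i}(x_i)$ and $R_i=\|F_i\|$. Let $G_i=h_{W_{i+1}}(x_i)-h_{W_{i+1}}(x_{i+1})\ge0$ be the decrease at step $i$. Since $\|\Xi_i\hat x_i\|\le1$,

$$R_{i+1}^2\le R_i^2+2\delta\langle F_i,\Xi_i\hat x_i\rangle+\delta^2-2G_i .$$

The second term on the right is a martingale difference. Consequently

$$\mathbb ER_i^2\le R_0^2+\omega^2,\qquad \mathbb E\sum_{i<T}G_i\le\tfrac12(R_0^2+\omega^2)\le\tfrac12N^2. \tag{3.2}$$

The martingale has variance at most $4\omega^2(R_0^2+\omega^2)\le N^2\omega^2$. By Doob's inequality it stays below $\eta^2/16$, except with probability $256N^2\omega^2/\eta^4$. In that case $R_i\le R_0+\eta/2$ for all $i$. Together with (3.1), this gives (a).

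Call time $i$ *bad* if $\|W_i\|\le1/10$, $\eta<R_i\le\|c(x^0)\|+1/2$, and $x_i$ is not certified for $W_i$. At a bad time all trial points lie in the unit ball, by Assumption 1(2). We claim that, given the past, $G_i\ge\lambda\Delta^2$ with probability at least $1/(2N^2)$ at a bad time. Since (2.2) fails for $\gamma=\lambda$, and $N^3\Delta\le\lambda^2/N^4$, there are two cases.

Suppose first that $\|\nabla h_{W_i}(x_i)\|>N^3\Delta$. The component of this gradient along some $v_l$ exceeds $N^{5/2}\Delta$ in modulus. It is still at least $2N^2\Delta$ for $W_{i+1}$. Hence $G_i\ge N^2\Delta^2$, whatever $\Xi_i$ is.

Otherwise some eigenvector $v=v_l$ has eigenvalue less than $\lambda$. Put $\bar v=\binom v0$ and

$$B=F_i\bar v^T+J_{W_i}(x_i)v\,\hat x_i^T .$$

The matrix $B$ maps $\binom{v}{-\langle v,x_i\rangle}$ to $F_i$, so $\|B\|\ge\eta/\sqrt2$. Some entry therefore satisfies $|B_{ab}|\ge\theta/2$. Now

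$$\langle\nabla h_{W_{i+1}}(x_i),v\rangle=\langle\nabla h_{W_i}(x_i),v\rangle+\delta\langle\Xi_i,B\rangle+\delta^2\langle\Xi_i\hat x_i,\Xi_i\bar v\rangle .$$

Only the middle term changes with the sign of $\Xi_i$. For one of the two values $\Xi_i=\pm e_ae_b^T$, the left side thus has modulus at least $\delta\theta/2\ge2\lambda\Delta$. Taylor's formula then gives

$$G_i\ge2\lambda\Delta^2-\tfrac12(\lambda+N\delta)\Delta^2-\tfrac16N^2\Delta^3\ge\lambda\Delta^2 .$$

This proves the claim.

By (3.2), the expected number of bad times is at most $N^4/(\lambda\Delta^2)$. Hence $\tau$ is bad with probability at most $N^4/(T\lambda\Delta^2)=N^4\theta^{11}$. If (a) holds and $\tau$ is not bad, then (b) holds. Since $\theta\le1/N$, the four exceptional probabilities sum to less than $N^{-4}$. □

In the next lemma, $j$ regular combinations of the equations act as constraints. The bound then depends only on the number $m-j$ of remaining equations.

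**Lemma 3.** *Let $Z$ have independent Gaussian entries with arbitrary means and variance $t^2\le1$. Let $0\le j\le i$, where $i\le m-2$ if $m\le n$, and $i\le n$ if $m>n$. Put*

$$E=m-n+(m-i)(n-i).$$

*Fix a compact convex subset $\Omega$ of the unit ball, a matrix $U\in\mathbb R^{m\times j}$ with orthonormal columns, and $A\in\mathbb R^{j\times n}$ with $s_j(A)\ge\nu$, where $0<\nu\le1$. Suppose that*

$$0<\zeta\le N^{-4}\left(\nu t/N^4\right)^{2+(m-j)/E}. \tag{3.3}$$

*Then the probability that all of the following hold is at most $N^{-4}$:*

(a) $\|Z\|\le1$;

(b) $\|U^TJ_Z(x)-A\|\le\nu/4$ *for all* $x\in\Omega$;

(c) *some $x\in\Omega$ has $\|F_Z(x)\|\le\nu\zeta$ and $s_{i+1}(J_Z(x))\le\zeta$.*

**Proof.** Put $k=m-j$ and $\Pi=(m-i)(n-i)$. The conditions on $i$ give $E\ge1$, $\Pi\le2E$ and $n-j\le k+\Pi$. Complete $U$ to an orthogonal matrix $(U,U')$. Condition on a value of $U^TZ$ for which (b) holds. The matrix $U'^TZ$ still has independent entries of variance $t^2$.

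The set $X=\{x\in\Omega:\|U^TF_Z(x)\|\le\nu\zeta\}$ is now fixed. Choose a maximal subset $X'$ whose projections on $\ker A$ are $\zeta$-separated. It has at most $(3/\zeta)^{n-j}$ points. For $x\in X$, take $y\in X'$ whose projection is within $\zeta$ of that of $x$. By (b),

$$2\nu\zeta\ge\|U^T(F_Z(x)-F_Z(y))\|\ge\nu(\|x-y\|-\zeta)-\tfrac\nu4\|x-y\|,$$

so $\|x-y\|\le4\zeta$. Thus (a) and (c) imply that some $y\in X'$ satisfies

$$\|F_Z(y)\|\le N\zeta,\qquad s_{i+1}(J_Z(y))\le N\zeta. \tag{3.4}$$

Fix $y\in X'$ and write $J=J_Z(y)$. Let the columns of $Y$ be an orthonormal basis of $\ker U^TJ$. Then $D=U'^TJY$ is a $k\times(n-j)$ matrix with independent Gaussian entries of variance $t^2$.

Under (a) and (3.4), there is a space of dimension $m-i$ of vectors $u=Uu_1+U'u_2$ with $\|J^Tu\|\le N\zeta\|u\|$. For such $u$,

$$\tfrac\nu2\|u_1\|\le N\zeta\|u\|+\Lambda\|u_2\|.$$

Since $N\zeta\le\nu/4$, this gives $\|u\|\le N\|u_2\|/\nu$. Hence $\|D^Tu_2\|\le(N^2\zeta/\nu)\|u_2\|$ on a subspace of $\mathbb R^k$ of dimension $m-i$.

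Take a basis matrix of this subspace, and choose an $(m-i)\times(m-i)$ minor of largest modulus, with row set $I$. By Cramer's rule, the subspace has a basis matrix which is the identity on $I$ and has all entries of modulus at most one. So each row of $D$ indexed by $I$ is within $N^3\zeta/\nu$ of the span of the $i-j$ rows outside $I$.

That span has codimension at least $n-i$. A Gaussian vector in $\mathbb R^l$ with covariance $t^2I$ lies in a given ball of radius $R$ with probability at most $(R/t)^l$. Conditioning on the rows outside $I$ and summing over $I$, we bound the probability of this event by $2^k(N^3\zeta/(\nu t))^\Pi$.

The last column of $U'^TZ$ is independent of $J$. Given $J$, the first inequality in (3.4) therefore has probability at most $(N\zeta/t)^k$. Altogether the probability is at most

$$\Big(\frac3\zeta\Big)^{n-j}2^k\Big(\frac{N^3\zeta}{\nu t}\Big)^{\Pi}\Big(\frac{N\zeta}{t}\Big)^k\le\Big(\frac{N^4}{\nu t}\Big)^{k+2E}\zeta^{E}\le N^{-4}.\qquad\square$$

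Put $\ell_j=\mu_j/N^3$. A *chain of level $j$* for $Z$ is a sequence $y_0,\dots,y_K$ of $(j,\mu_j/2,5\varepsilon_j)$-points with

$$\|y_{i+1}-y_i\|\le\varepsilon_j,\qquad \|y_i-y_0\|\le2\ell_j,\qquad \|y_K-y_0\|\ge\ell_j .$$

If a restarted descent stays near its starting point, Lemma 3 applies to it. If it moves away, it leaves a chain behind.

**Lemma 4.** *Let $r-\kappa\le j\le r$. Outside an event of probability $7N^{-4}$ the following holds. If $Z$ is admissible and the call $P_j(Z_0)$ in Refresh$_j(Z)$ returns a point of $\mathcal A_j(Z)$, then the list Refresh$_j(Z)$ contains a terminal point or a chain of level $j$.*

**Proof.** If $P_j(Z_0)$ is terminal, there is nothing to prove. Call an index $i\ge0$ *good* if $P_j(Z_i)$ is a $(j,\mu_j,\varepsilon_j)$-point for $Z_i$. We may assume that $0$ is good.

By Markov's inequality, all $\|V_i\|_F\le\varepsilon_j$ except with probability $2N^{-6}$. We count only failures on which these bounds hold and $Z$ is admissible. Apply Lemma 1 with $D=V_0$. At the cost of a factor two, we may assume that $Z_i=C+V_i$ for all $i\ge0$, where $C$ is independent of the $V_i$. Condition on $C$.

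The calls $P_j(Z_i)$ are now independent and identically distributed. The probability that $0$ is the only good index is therefore at most $N^{-4}$.

Otherwise the procedure selects an index $i_*\ge1$ and a point $y$. Condition on all the calls with $i\ge1$, including their inputs. Then $y$ and $Z_{i_*}$ are fixed, while $Z=C+V_0$ has independent entries of variance $t^2$. Since $\|Z-Z_{i_*}\|\le2\varepsilon_j$, we have $\|F_Z(y)\|\le4\varepsilon_j$. By Lemma 2, except with probability $N^{-4}$, all iterates of Track have residual at most $5\varepsilon_j$, and the last one is certified or has residual at most $\rho^4$.

Let $\Omega$ be the set of points of the unit ball within $2\ell_j$ of $y$. Let $U$ consist of the first $j$ left singular vectors of $J_{Z_{i_*}}(y)$, and put $A=U^TJ_{Z_{i_*}}(y)$. On $\Omega$,

$$\|U^TJ_Z(x)-A\|\le2\varepsilon_j+2\Lambda\ell_j\le\mu_j/4,$$

and hence $s_j(J_Z(x))\ge\mu_j/2$. The steps of Track have length at most $\varepsilon_j\le\ell_j$. If some iterate is at distance at least $\ell_j$ from $y$, the iterates up to the first such one form a chain.

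It remains to consider a last iterate in $\Omega$ with residual at most $\rho^4\le\mu_j\rho$. If $m\le n$ and $j\ge m-1$, it is terminal. In the other cases we use Lemma 3 with $\nu=\mu_j$ and $\zeta=\rho$.

- If $m\le n$, take $i=m-2$. Then $E=d+4$ and $m-j\le\kappa$. Except with probability $N^{-4}$, the last iterate has $s_{m-1}>\rho$ and is terminal.
- If $m>n$, take $i=n$. Then $E=d$ and $m-j\le d+\kappa$. Since $s_{n+1}=0$, such an iterate exists with probability at most $N^{-4}$.

In both cases $(m-j)/E\le\kappa+1$, so (3.3) follows from (2.3). The total exceptional probability is at most $2N^{-6}+2\cdot3N^{-4}\le7N^{-4}$. □

We turn to the procedure Line, with the parameters (2.5). A list *serves* $(Z,\xi)$ if it meets $\mathcal A(Z+i\delta\xi)$ for every $i=1,\dots,M$. It is *$q$-useful* for $Z$ if it serves $(Z,\xi)$ with probability at least $q$, for $\xi$ drawn as in (2.6).

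A useful list need not contain a target point for $Z$ itself. The next lemma shows that some neighbour's list then almost always does.

**Lemma 5.** *In Line$(Z;P,\mathcal A,q)$, the probability that $Z$ is admissible, the list $P(Z)$ is $q$-useful for $Z$, and no point is returned is at most $3N^{-4}$.*

**Proof.** A $q$-useful list serves none of the $Q$ drawn directions with probability at most $(1-q)^Q\le e^{-N}$.

Consider one drawn direction $\xi$. For $-M\le i\le M$, run $P$ on $Z+i\delta\xi$ with independent randomness. The runs with $i\le0$ are those made by Line. Put $H_i=1$ if the $i$th list serves $(Z+i\delta\xi,\xi)$, and $H_i=0$ otherwise. The events

$$\mathcal E_i=\{H_i=1,\ H_{i-1}=\dots=H_{i-M}=0\},\qquad i=0,\dots,M,$$

are disjoint. Replacing $Z$ by $Z+i\delta\xi$ turns $\mathcal E_0$ into an event with the same probability as $\mathcal E_i$. Since $M\delta\|\xi\|_F\le4N^{-5}$, Lemma 1 gives $\mathbb P(\mathcal E_0,\ Z\text{ admissible})\le2\,\mathbb P(\mathcal E_i)$ for each $i$. Summing over $i$, we obtain

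$$\mathbb P(\mathcal E_0,\ Z\text{ admissible})\le2/M .$$

If $H_0=1$ and $\mathcal E_0$ does not occur, then $H_{-i}=1$ for some $1\le i\le M$. That list meets $\mathcal A(Z)$, so Line returns a point. The probability in question is therefore at most $e^{-N}+2Q/M\le3N^{-4}$. □

It remains to produce useful lists. We use the elementary bound $\mathbb P(|\langle g,v\rangle|<1/N)\le\sqrt n/N\le1/30$, valid for any unit vector $v$.

**Lemma 6.** *Let $Z$ be admissible and $r-\kappa\le j<r$. A chain of level $j$ either contains a point of $\mathcal A_{j+1}(Z)$, or is $q$-useful for $Z$ with targets $\mathcal A_{j+1}$ and $q=\mu_j/N^6$.*

**Proof.** Write $\ell=\ell_j$ and $\nu=\mu_{j+1}=\mu_j/N^{20}$. Here $\delta=\mu_j/N^{16}$. We may assume that $s_{j+1}(J_Z(y))<\nu$ at every point $y$ of the chain, since otherwise the first alternative holds.

Let $u$ and $v$ be the $(j+1)$st left and right singular vectors of $J_Z(y_0)$. Consider the directions (2.6) for which

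$$|u_a|\ge\frac1N,\qquad |\langle g,v\rangle|\ge\frac1N,\qquad |\langle g,y_K-y_0\rangle|\ge\frac\ell N,$$

and $-\beta$ lies between $\langle g,y_0\rangle$ and $\langle g,y_K\rangle$. They have probability at least

$$\frac1m\cdot\frac12\cdot\frac{\ell}{6N}\ge\frac{\ell}{N^3}=q.$$

Fix such a direction $\xi$ and a number $\alpha\in[\delta,M\delta]$.

The function $\langle g,\cdot\rangle+\beta$ changes sign along the chain. So some point $y$ of the chain has $|\langle g,y\rangle+\beta|\le\varepsilon_j$. At this point

$$\|F_{Z+\alpha\xi}(y)\|\le6\varepsilon_j\le\varepsilon_{j+1},\qquad J_{Z+\alpha\xi}(y)=J+\alpha e_ag^T,$$

where $J=J_Z(y)$. We show that this update raises the rank.

Let $\bar J$ be the truncation of $J$ to its first $j$ singular values, so that $\|J-\bar J\|<\nu$. Let $\mathcal U$ and $\mathcal V$ be its column and row spaces. Both $\|J^Tu\|$ and $\|Jv\|$ are at most $\nu+2\Lambda\ell\le\mu_j/(4N)$, while $s_j(J)\ge\mu_j/2$. The projections of $u$ on $\mathcal U$ and of $v$ on $\mathcal V$ thus have norm at most $\chi:=1/(2N)$. It follows that

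$$\operatorname{dist}(e_a,\mathcal U)\ge\chi,\qquad \operatorname{dist}(g,\mathcal V)\ge\chi .$$

Put $B=\bar J+\alpha e_ag^T$. Let $w\in\mathcal V+\mathbb Rg$, and write $w=w_1+w_2$ with $w_1\in\mathcal V$ and $w_2\perp\mathcal V$. The component of $Bw$ orthogonal to $\mathcal U$ gives $\alpha\chi|\langle g,w\rangle|\le\|Bw\|$. Hence

$$\delta\|w_1\|\le\|\bar Jw_1\|\le\|Bw\|+\alpha|\langle g,w\rangle|\le\frac{2\|Bw\|}{\chi},$$

$$\chi\|w_2\|\le|\langle g,w\rangle|+\|w_1\|\le\frac{3\|Bw\|}{\delta\chi}.$$

So $\|Bw\|\ge\delta\chi^2\|w\|/5$ on a space of dimension $j+1$. Therefore

$$s_{j+1}(J+\alpha e_ag^T)\ge\frac{\mu_j}{20N^{18}}-\nu\ge\nu,$$

and $y\in\mathcal A_{j+1}(Z+\alpha\xi)$. □

When only one equation is irregular, no chain is needed. We impose the other $m-1$ equations as constraints, as in (1.3) with $|S_1|=1$, and force a change of sign along the resulting curve.

**Lemma 7.** *Let $m\le n$, let $Z$ be admissible, and let $x$ be an $(m-1,\rho,\rho^4)$-point. Then Curve$(Z,x)$ is $q$-useful for $Z$ with targets $\mathcal C$ and $q=\rho/N^6$.*

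**Proof.** Put $\ell=\rho/N^3$. Here $\delta=\rho/N^{16}$ and $M=N^{11}/\rho$.

Let $u$ be the last left singular vector of $J_Z(x)$, and choose $a$ with $|u_a|\ge1/N$. A unit vector orthogonal to $e_a$ has a component of norm at least $|u_a|$ orthogonal to $u$. Hence the matrix $A$ in Curve satisfies $s_{m-1}(A)\ge\rho/N$ for this $a$.

For $0\le\tau\le\ell$, consider the map

$$y\mapsto y-A^+H(x+\tau v+y)\qquad\text{on }\{y\perp\ker A,\ \|y\|\le\ell\}.$$

Its Lipschitz constant is at most $2\Lambda\ell N/\rho\le1/N$. Its value at $0$ has norm at most $(N/\rho)(\rho^4+\Lambda\tau^2/2)\le\ell/2$. Its fixed point therefore defines the $C^1$ curve (2.4). Along the curve $\|z'\|\le2$ and $s_{m-1}(DH(z))\ge\rho/(2N)$, and $\|z(0)-x\|\le2N\rho^3$.

Let $\psi(\tau)$ be the $a$th component of $F_Z(z(\tau))$. Then $|\psi(0)|\le N^2\rho^3<\delta\ell/(4N)$. Assume that $\psi(\ell)\ge0$. The other case follows by reversing signs, because the law of $(g,\beta)$ is symmetric. Consider the directions $\xi=e_a(g^T,\beta)$ with

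$$\langle g,z(\ell)-z(0)\rangle\ge\frac\ell N,\qquad -\frac{\ell}{2N}\le\langle g,z(0)\rangle+\beta\le-\frac{\ell}{4N}. \tag{3.5}$$

Since $\|z(\ell)-z(0)\|\ge\ell$, the first condition has probability at least $1/3$.

On the curve, all components of $F_{Z+\alpha\xi}$ vanish except the $a$th, which is

$$\varphi_\alpha(\tau)=\psi(\tau)+\alpha\big(\langle g,z(\tau)\rangle+\beta\big).$$

By (3.5), $\varphi_\alpha(0)<0<\varphi_\alpha(\ell)$ for every $\alpha\ge\delta$. Each of these systems thus has an exact solution on the curve.

We next exclude nearly tangent crossings. Put $\vartheta=\delta/(MN^2)=\rho^2/N^{29}$. A $C^1$ function $f$ on $[0,\ell]$ maps $\{|f'|\le\vartheta\}$ to a set of measure at most $\vartheta\ell$. For fixed $g$ and $\alpha$, the values of $\beta$ for which $\varphi_\alpha$ has a zero with $|\varphi_\alpha'|\le\vartheta$ therefore have measure at most $\vartheta\ell/\delta$. Discard them for all $\alpha\in\{\delta,2\delta,\dots,M\delta\}$. This removes measure at most $\ell/N^2\le\ell/(8N)$. The remaining directions have probability at least

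$$\frac1m\cdot\frac13\cdot\frac{\ell}{48N}\ge\frac{\ell}{N^3}=q .$$

For such a direction and such an $\alpha$, let $z$ be a solution on the curve and put $J=J_{Z+\alpha\xi}(z)$. Then $Jz'=\varphi_\alpha'e_a$. To solve $Jw=b$, first solve the $m-1$ equations belonging to $H$, and then add a multiple of $z'$. This gives

$$\|w\|\le\Big(\frac{2N}{\rho}+\frac2\vartheta\Big(1+\frac{2\Lambda N}{\rho}\Big)\Big)\|b\|\le\frac{N^2}{\rho\vartheta}\|b\|.$$

Hence $s_m(J)\ge\rho^3/N^{31}$. Since $\rho\le N^{-56}$, any point within $\rho^8$ of $z$ satisfies (2.1) for $Z+\alpha\xi$ with $\gamma=\rho^3/N^{32}$. It lies in the unit ball by Assumption 1(2). The list contains such a point. □

We can now bound the cost in terms of the rank deficiency at points of small residual.

**Assumption 2.** Every $x$ with $\|x\|\le1$ and $\|F_Z(x)\|\le\mu$ satisfies $s_{r-\kappa}(J_Z(x))\ge\mu$.

For $m\le n$, this holds if at each such point some $m-\kappa$ of the gradients form a matrix with least singular value at least $\mu$. It is thus implied by a uniform version of the rank condition in [6, Assumption 2] with $|S_1|=\kappa$. The set $S_2$ may vary from point to point and need not be known.

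**Theorem 2.** *Under Assumption 1, Algorithm 1 uses at most $(N^\kappa/\mu)^{O(\kappa)}$ operations. The probability that $Z$ is admissible, Assumption 2 holds, and the algorithm fails is at most $p/2$.*

**Proof.** Let $\mathcal G$ be the event that $Z$ is admissible and Assumption 2 holds. Let $\pi_j$ be the probability that $\mathcal G$ occurs and $P_j(Z)$ does not return a point of $\mathcal A_j(Z)$.

Lemma 2 with $t=\sigma$, together with Assumption 2, gives $\pi_{r-\kappa}\le N^{-4}$.

Consider $P_{j+1}(Z)$ on $\mathcal G$. By Lemma 4, outside probability $\pi_j+7N^{-4}$, the list Refresh$_j(Z)$ contains a terminal point or a chain. By Lemma 6, the list then meets $\mathcal A_{j+1}(Z)$ or is useful. Lemma 5 gives

$$\pi_{j+1}\le\pi_j+10N^{-4}.$$

Only the call of $P_j$ on $Z$ itself is required to succeed. For this reason $\pi_j$ is not multiplied by the number of calls.

Suppose that $m>n$. A chain of level $n$ cannot exist, since it would give

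$$10\varepsilon_n\ge\|F_Z(y_K)-F_Z(y_0)\|\ge(\mu_n/2-\Lambda\ell_n)\ell_n\ge\mu_n^2/(4N^3),$$

contrary to (2.3). By Lemma 4, Step 3 fails on $\mathcal G$ with probability at most $\pi_r+7N^{-4}$.

Suppose that $m\le n$. An $(m,\mu_m,\varepsilon_m)$-point satisfies (2.1). Every point of $\mathcal A_r(Z)$ is thus certified or is an $(m-1,\rho,\rho^4)$-point. By Lemmas 7 and 5, Step 4 fails on $\mathcal G$ with probability at most $\pi_r+3N^{-4}$.

In both cases the failure probability is at most $(10\kappa+8)N^{-4}\le p/2$.

Let $T_j$ bound the cost of $P_j$ on any input. Track and Curve cost $\rho^{-O(1)}$. Line makes $QM+1=N^6/q^2+1$ calls, and Refresh makes $N^4+1$. Hence

$$T_{r-\kappa}\le\rho^{-O(1)},\qquad T_{j+1}\le N^{O(1)}\mu_j^{-2}\big(T_j+\rho^{-O(1)}\big).$$

The last step multiplies the cost by $\rho^{-O(1)}$. Finally, $1/\mu_j\le N^{20\kappa}/\mu$ and $1/\rho=(N^\kappa/\mu)^{O(\kappa)}$, which gives the stated bound. □

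The perturbation itself supplies Assumption 2, with a value of $\mu$ that improves as $\kappa$ or $d$ grows. This gives the main result.

**Theorem 3.** *Let Assumption 1 hold, and put $r=\min\{m,n\}$ and $d=|m-n|$. There are parameters $\kappa$ and $\mu$, depending only on $m$, $n$ and $N$, for which Algorithm 1 uses at most*

$$N^{O\left(1+\min\{r^{2/3},\ r/(d+1)\}\right)}$$

*operations. With probability at least $1-p-\mathbb P(\|Z\|>1/100)$, it returns a point from which Newton's method converges quadratically to a regular solution or to a nondegenerate local infeasibility point of (1.4). A further $O(\log\log(1/\epsilon))$ Newton steps locate that limit to accuracy $\epsilon$.*

**Proof.** Fix $\kappa\in\{1,\dots,r\}$, and put

$$\mu=N^{-b},\qquad b=14+\Big\lceil\frac{10m}{\kappa(d+\kappa)}\Big\rceil .$$

If $\kappa=r$, Assumption 2 is vacuous. Otherwise apply Lemma 3 with $j=0$, $i=r-\kappa-1$, $\nu=1$, $t=\sigma$, $\zeta=\mu$, and with $\Omega$ the unit ball. Here $E\ge(\kappa+1)(d+\kappa+1)/2$ and $\sigma\ge1/N$, so (3.3) holds. Thus the probability that $Z$ is admissible and violates Assumption 2 is at most $N^{-4}\le p/2$.

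Theorems 1 and 2 now give all the assertions except the form of the cost. Since $m\le r+d$, the exponent of $N$ in Theorem 2 is

$$O\big(\kappa(\kappa+b)\big)=O\Big(\kappa^2+\frac{r}{d+\kappa}\Big).$$

Take the better of $\kappa=1$ and $\kappa=\lceil r^{1/3}\rceil$. □

## 4. Concluding remarks and examples

Suppose that Assumption 1 holds and that $N$ is polynomial in $n$. Theorems 2 and 3 then give the costs in Table 1.

**Table 1.** Cost of a certified answer for the perturbed system

| Shape of the system | Rank assumption | Operations |
|---|---|---|
| $d\ge\gamma n$, with $\gamma>0$ fixed | none | $n^{O(1)}$ |
| $d\ge n/(\log n)^k$, with $k$ fixed | none | $n^{O((\log n)^k)}$ |
| any, including $m=n$ | none | $\exp(O(n^{2/3}\log n))$ |
| any, including $m=n$ | Assumption 2, with $\kappa$ fixed and $1/\mu$ polynomial | $n^{O(1)}$ |

The level set condition can be arranged when solutions are sought in a ball, say $\|x\|\le1/2$. Add an unknown $z$ and the equation $2(L+1)(\|x\|^2+z^2-1/4)=0$, and start on this sphere. The theorems then apply to a perturbation of the enlarged system.

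Two examples with $m=1$ explain the form of the results. Choose $K=2^{\Omega(n)}$ points $a_i$ of norm $1/2$ at mutual distance at least $1/4$. Start from $c(x)=2+2\|x\|^2$ and $x^0=0$. To insert a *well of height* $y_i\in[-1,1]$ at $a_i$, replace $c$ by $y_i+\|x-a_i\|^2$ within distance $1/20$ of $a_i$. Join this to the old function within distance $1/10$ by a fixed smooth radial cutoff. Assumption 1 holds with an absolute constant $L$.

**Example 1.** *The perturbation does not make all solutions well conditioned, and it does not make a small residual a sign of a nearby solution.*

Insert all $K$ wells, with independent uniform heights. For a fixed admissible $Z$, the least value of $F_Z$ in the quadratic part of the $i$th well is $y_i$ plus a fixed number of modulus at most $1/50$. Except with probability $2e^{-\sqrt K/2}$, one of these values lies in $(-K^{-1/2},0)$ and another lies in $(0,K^{-1/2})$. By Fubini's theorem, there are fixed heights for which this fails only on a set of admissible $Z$ of probability at most $2e^{-\sqrt K/2}$.

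For large $n$, the first well contains solutions with gradient of norm less than $2K^{-1/4}$. The second contains a point with residual less than $K^{-1/2}$ and no solution within distance $1/25$. An efficient method must therefore select its output, which is the task of Lemmas 4–7.

**Example 2.** *Local infeasibility cannot be dropped as an outcome.*

Insert a single well, of height $-1$, at a uniformly random index. For every admissible $Z$, the equation $F_Z=0$ has solutions, and all of them lie in this well. An evaluation outside the well excludes at most one index. Any algorithm that finds a solution with probability at least $1/2$ thus needs $2^{\Omega(n)}$ evaluations. Theorem 3 gives polynomial cost for the same instances.

We have not proved a polynomial bound for square systems without a rank assumption, and we do not know whether one holds. Our bound loses a power of $N$ in conditioning each time the rank is raised, and this produces the term $\kappa^2$ in the exponent. The constants in the exponents are large, so Algorithm 1 establishes a complexity bound and is not proposed for practical use. It would be interesting to know whether a filter method in the style of [6], with suitable randomization, admits a comparable guarantee.
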